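# PAC-Bayesian Learnability from Partially Independent Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds based on the χ²-divergence need no more than pairwise independent data, but they do not say which classes can be learnt from such data. We answer this question for agnostic binary classification from $k$-wise independent examples, for every $k\ge2$. A class is learnable if and only if uniform convergence holds for distributions supported on the difference of two of its members. It is properly learnable if and only if uniform convergence holds for all distributions. We then find the exact amount of independence that learning requires: for $d\ge2$, all classes of VC dimension $d$ are learnable if and only if $k\ge d$. At $k=d$, uniform convergence and all proper learners can fail, while our algorithm succeeds. At $k=d-1$, it can be impossible to beat random guessing, even with noiseless labels.

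## 1 INTRODUCTION

For iid data, a class of binary classifiers is learnable exactly when its VC dimension is finite. Empirical risks then converge uniformly, and minimising them suffices (Vapnik and Chervonenkis, 1971; Blumer et al., 1989). Extensions to dependent data usually aim to preserve uniform convergence. This has been done for mixing processes (Yu, 1994) and, without distribution-free rates, for each fixed ergodic process (Adams and Nobel, 2010).

Nozawa et al. (2020) take another route in their study of contrastive learning. They separate the analysis into a deterministic inequality, which transfers the risk of interest to an auxiliary loss, and a PAC-Bayes bound for that loss. When the second part is the χ² bound of Alquier and Guedj (2018), dependence enters only through a second moment. Pairwise independence is enough to control it, and $k$-wise independence determines all moments up to order $k$.

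The price is a divergence that enters polynomially, so the prior must already be well adapted to the unknown distribution. This leaves a basic question: *which classes can be learnt, distribution-free, when all we know is that any $k$ examples are independent?*

Keeping only $k$ examples gives an excess risk of order $\sqrt{d/k}$, which does not improve with more data. Limited independence has been studied for geometric sampling (Mulmuley, 1996; Goodrich and Ramos, 1997) and for maxima of random walks (Narayanan, 2018). We know of no earlier necessary and sufficient condition for learnability in this model, nor of a learner that works in it once uniform convergence fails.

**Our contributions.** We characterise agnostic learnability, proper and improper, class by class (Theorem 10). The positive half resembles the two-part scheme of Nozawa et al. (2020). A transfer inequality relates our algorithm to a predictor that it never computes, and a χ² bound controls that predictor. The prior appears only in the analysis, so it may depend on the unknown distribution. Combining the characterisation with the hypergraph removal lemma, we prove that the threshold for learning VC dimension $d\ge2$ is exactly $k=d$ (Theorems 13 and 14). We also show that realisable and agnostic learnability differ, and that adding one hypothesis can destroy the latter (Corollary 15).

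## 2 LEARNING FROM $k$-WISE INDEPENDENT EXAMPLES

### 2.1 LEARNING FRAMEWORK

Let $\mathcal X$ be a measurable space and $\mathcal H$ a nonempty class of measurable maps $\mathcal X\to\{0,1\}$, identified with subsets of $\mathcal X$. Its VC dimension is $d$. We take $\mathcal H$ countable, so that suprema and selection rules are measurable.

**Definition 1.** A *$k$-sample* from $P$ is a random tuple $(Z_1,\dots,Z_n)$ in which every set of at most $k$ coordinates is iid with law $P$. Its empirical measure is $P_n$.

The case $k=2$ also covers identically distributed sequences in which two examples are independent once their indices differ by more than a known lag, since thinning yields a 2-sample. This is the loss-free analogue of the covariance assumption of Nozawa et al. (2020, Section 4.1.2). Unless stated otherwise, $k\ge2$ is fixed.

**Risks.** For $P$ on $\mathcal X\times\{0,1\}$ and $G\subseteq\mathcal X$, we identify $G$ with $G\times\{0,1\}$ and write
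$$R(f)=P(f(x)\ne y),\qquad \widehat R(f;G)=P_n(x\in G,\ f(x)\neq y),\qquad \widehat R(f)=\widehat R(f;\mathcal X).$$
A learner, possibly randomised, maps a sample to a classifier $F$. It is *proper* if $F\in\mathcal H$. The minimax excess risk is
$$e_n=\inf_{\text{learners}}\ \sup\ \Big(\mathbb E R(F)-\inf_{h\in\mathcal H}R(h)\Big),$$
where the supremum runs over all $P$ and all $k$-samples of size $n$ from $P$.

The class is *$k$-learnable* if $e_n\to0$, and *properly $k$-learnable* if this holds with proper learners. The *realisable* case restricts attention to those $P$ for which some $h\in\mathcal H$ has $R(h)=0$.

**Definition 2.** Let $u_n$ be the supremum of
$$\mathbb E\sup_{h\in\mathcal H}|P_n(h)-P(h)|$$
over all distributions $P$ on $\mathcal X$ and all $k$-samples of size $n$ from $P$. Let $\lambda_n$ be the same supremum restricted to those $P$ with $P(h_1\setminus h_0)=1$ for some $h_0,h_1\in\mathcal H$. We call $u_n\to0$ *uniform convergence* and $\lambda_n\to0$ *local uniform convergence*. Empty suprema of nonnegative quantities are zero.

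Either property forces $d<\infty$. Indeed, $m$ shattered points lie in some $h_1\setminus h_0$, and iid uniform sampling on them gives $\lambda_n\ge1-n/m$. Learnability also forces $d<\infty$, because iid samples are $k$-samples.

### 2.2 CLASSICAL GUARANTEES

We use three facts about a class of finite VC dimension $d$.

1. For $r$ iid points, the expected uniform deviation is at most $C\sqrt{d/r}$, with $C$ absolute (see Devroye and Lugosi, 2001).
2. For $\eta\in(0,1]$, a subfamily with pairwise distances $P(h\triangle h')>\eta$ has at most $M=e(d+1)(2e/\eta)^d$ members (Haussler, 1995).
3. At most $M$ members cut $\mathcal X$ into at most $A=(M+1)^{2^{d+1}}$ pieces. This is Sauer's lemma for the dual class, whose VC dimension is below $2^{d+1}$ (Assouad, 1983).

**Nets and cells.** Given $P$, $\eta$ and $h^*\in\mathcal H$, let $\mathcal N\ni h^*$ be a maximal subfamily as in Fact 2. Every $h\in\mathcal H$ has an approximation $\bar h\in\mathcal N$ with $P(h\triangle\bar h)\le\eta$. The *cells* are the at most $A$ pieces into which $\mathcal N$ cuts $\mathcal X$. Null cells almost surely contain no example and are ignored. The *disagreement region* $D$ is the set where the members of $\mathcal N$ are not unanimous. None of these objects depends on the sample.

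## 3 PAC-BAYES ANALYSIS

### 3.1 A χ² BOUND ON CELLS

The bound of Alquier and Guedj (2018) used by Nozawa et al. (2020) rests on the change of measure
$$|\mathbb E_{\mathcal Q}\,\phi|\le\sqrt{\big(\chi^2(\mathcal Q\|\Pi)+1\big)\,\mathbb E_{\Pi}\,\phi^2},\tag{1}$$
valid for any prior $\Pi$ and posterior $\mathcal Q\ll\Pi$ by the Cauchy–Schwarz inequality. Placing the prior on the parts of a partition recovers the following standard estimate.

**Lemma 3.** *Fix a partition into at most $m$ parts, and let $\Gamma$ be the maximum of $|P_n(B)-P(B)|$ over unions $B$ of parts. For every 2-sample, $\mathbb E\Gamma\le\sqrt{m/n}$.*

*Proof.* On parts $a$ of positive mass, take $\Pi(a)=P(a)$, $\mathcal Q(a)=P(a\mid B)$ and $\phi(a)=P_n(a)/P(a)-1$. Then $\chi^2(\mathcal Q\|\Pi)+1=1/P(B)$, and (1) gives
$$|P_n(B)-P(B)|\le\sqrt{P(B)\,\mathbb E_\Pi\phi^2}.$$
Pairwise independence gives $\mathbb E\,\mathbb E_\Pi\phi^2=\sum_a(1-P(a))/n\le m/n$. Jensen's inequality concludes. ∎

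From now on, $\Gamma$ refers to the sets $a\times\{y\}$ with $a$ a cell, or to the cells themselves for unlabelled data. In both cases $\mathbb E\Gamma\le\sqrt{2A/n}$.

A learner who knew the marginal of $P$ could minimise $\widehat R$ over a net, as in Benedek and Itai (1991), with excess risk at most $\eta+2\Gamma$. Pairwise independence would then suffice for every VC class. The difficulty is that the net is unknown.

### 3.2 CONTROLLING THE DISAGREEMENT REGION

Although $h\triangle\bar h$ has small probability, it may contain the whole sample for a data-dependent $h$. Local uniform convergence rules this out inside $D$. To prove it, we first restrict a $k$-sample to an event without losing exact independence.

**Lemma 4.** *Let $a\subseteq\mathcal X\times\{0,1\}$ have positive probability, and let $\nu_a$ be the law of $x$ given $a$. Set*
$$\xi_a=\sup_{h\in\mathcal H}|P_n(h\cap a)-P_n(a)\nu_a(h)|.$$
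*Then $\mathbb E\xi_a\le u_n$. If $\nu_a(h_1\setminus h_0)=1$ for some $h_0,h_1\in\mathcal H$, then $\mathbb E\xi_a\le\lambda_n$.*

*Proof.* Keep the input of each example that falls in $a$, and replace every other input by a fresh draw from $\nu_a$. Each new point has law $\nu_a$ and depends only on the corresponding example and on its own independent randomness. We thus obtain a $k$-sample from $\nu_a$. Its empirical measure $\nu'_n$ satisfies
$$\mathbb E[\nu_n'(h)-\nu_a(h)\mid Z_1,\dots,Z_n]=P_n(h\cap a)-P_n(a)\nu_a(h).$$
Both claims follow from Jensen's inequality. ∎

**Lemma 5.** *Let $W=\sup_{h\in\mathcal H}P_n\big(D\cap(h\triangle\bar h)\big)$. Then*
$$\mathbb EW\le\eta+\sqrt{2A/n}+A\lambda_n.$$

*Proof.* On a cell $a$, the function $\bar h$ is constant, so $a\cap(h\triangle\bar h)$ equals $a\cap h$ or $a\setminus h$. In either case its empirical mass is at most $P_n(a)\nu_a(h\triangle\bar h)+\xi_a$. Moreover,
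$$\sum_aP_n(a)\nu_a(h\triangle\bar h)\le P(h\triangle\bar h)+\sum_a(P_n(a)-P(a))_+\le\eta+\Gamma.$$
Hence $W\le\eta+\Gamma+\sum_{a\subseteq D}\xi_a$. Every cell of $D$ lies in a difference of two members of $\mathcal N$, so Lemmas 3 and 4 apply. ∎

## 4 FROM THE BOUND TO A LEARNER

### 4.1 ALGORITHM

Outside $D$, a hypothesis can collect a spurious empirical gain that hides a real loss inside $D$. The learner does not know $D$, so it competes on many candidate regions at once.

Fix an integer $T\ge1$. Let $\mathcal G$ be the family of sets $\bigcup_{t=1}^T(g_t\triangle g_0)$ with $g_0,\dots,g_T\in\mathcal H$. Whenever there is a choice, the algorithm takes the first candidate in a fixed enumeration.

1. **Localise.** Pick $h_0\in\mathcal H$ and set $U=\varnothing$. While some $h\in\mathcal H$ has $P_n((h\triangle h_0)\setminus U)>1/T$, add $h\triangle h_0$ to $U$.
2. **Patch.** Set $f=h_0$. While some $G\in\mathcal G$ and $h\in\mathcal H$ have $\widehat R(f;G)>\widehat R(h;G)+1/T$, redefine $f$ to equal $h$ on $G$.
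3. **Output** the classifier $F$ equal to $f$ on $U$ and to $h_0$ elsewhere.

Step 2 is the decision-list procedure of Globus-Harris et al. (2022) and Tosh and Hsu (2022) for multi-group learning. Step 1 ensures that the fixed family $\mathcal G$ is rich enough, however fine a net the analysis needs.

Each round of Step 1 raises $P_n(U)$ by more than $1/T$, and each round of Step 2 lowers $\widehat R(f)$ by more than $1/T$. Both loops therefore stop within $T$ rounds. Consequently $U\in\mathcal G$, and $U,f,F$ are Boolean combinations of a common list of at most $(T+1)+T(T+2)\le5T^2$ hypotheses.

### 4.2 TRANSFER INEQUALITY

The next lemma uses no independence.

**Lemma 6.** *For every $h^*\in\mathcal H$, with the net of Section 2.2,*
$$R(F)-R(h^*)\le\frac2T+5T^2(\eta+W)+2\Gamma.\tag{2}$$

*Proof.* In the formulas for $U,f,F$, replace each listed hypothesis $h$ by $\bar h$, and call the results $\bar U,\bar f,\bar F$. Let $E$ be the union of $h\triangle\bar h$ over the list. Outside $E$, the barred and unbarred objects coincide. Also,
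$$P(E)\le5T^2\eta,\qquad P_n(E\cap D)\le5T^2W.$$
Both $\bar F$ and $h^*$ are constant on cells, so
$$R(F)-R(h^*)\le5T^2\eta+2\Gamma+\widehat R(\bar F)-\widehat R(h^*).$$

We split the last difference along $\bar U$. Since $\bar U\in\mathcal G$, the stopping rule of Step 2 gives
$$\widehat R(\bar f;\bar U)-\widehat R(h^*;\bar U)\le\frac1T+P_n(E\cap\bar U).$$
Off $\bar U$ we have $\bar F=\bar h_0$, and $\bar h_0\triangle h^*\subseteq D$. By the stopping rule of Step 1, this part contributes at most
$$\begin{aligned}P_n\big((\bar h_0\triangle h^*)\setminus\bar U\big)&\le P_n\big((h_0\triangle h^*)\setminus U\big)+P_n\big((E\cap D)\setminus\bar U\big)\\&\le\frac1T+P_n\big((E\cap D)\setminus\bar U\big).\end{aligned}$$
As $\bar U\subseteq D$, the two contributions total at most $2/T+P_n(E\cap D)$. ∎

**Theorem 7.** *If $d<\infty$, there are constants $C_d,c_d>0$ depending only on $d$ such that*
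$$e_n\le C_d\,(\lambda_n+n^{-1/2})^{c_d}.$$
*In the realisable case, the same bound holds for every learner that returns a member of $\mathcal H$ consistent with the sample.*

*Proof.* Take $\eta=T^{-3}$. Lemmas 3, 5 and 6 give, for every $h^*$,
$$\mathbb ER(F)-R(h^*)\le\frac{12}T+7T^2\Big(\sqrt{2A/n}+A\lambda_n\Big)\le\frac{12}T+C'_d\,T^{b}(\lambda_n+n^{-1/2}),$$
where $b=2+3d\,2^{d+1}$. Choose $T=\lceil(\lambda_n+n^{-1/2})^{-1/(b+1)}\rceil$.

Now suppose $R(h^*)=0$ and $h$ is consistent. Almost surely, every sample point in $\bar h\triangle h^*$ lies in $D\cap(h\triangle\bar h)$. Hence $R(h)\le\eta+\Gamma+W$, which is at most the right-hand side of (2). ∎

Applying Markov's inequality to $W$ and $\Gamma$ in (2) also gives the usual high-probability form of learnability whenever $\lambda_n\to0$.

## 5 FROM LEARNERS BACK TO BOUNDS

For the converses, we use the fact that a short subsample of a long $k$-sample has two explanations. Drawn without replacement, it is a $k$-sample from $P$. Drawn with replacement, it is iid from the empirical measure of the long sample. For $n$ indices out of $N$, the two schemes are within total variation distance
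$$\tau=\frac{n^2}{2N}.$$
This comparison is familiar from finite exchangeability (Diaconis and Freedman, 1980).

Throughout this section, $P$ is a distribution on $\mathcal X$ and $S=(X_1,\dots,X_N)$ is a $k$-sample from $P$, with empirical measure $\mu$. We write
$$\Delta^\pm=\mathbb E\sup_{h\in\mathcal H}\pm(\mu-P)(h).$$

### 5.1 ARBITRARY LEARNERS

**Proposition 8.** *For all $n\le N$, we have $\lambda_N\le10\sqrt{e_n}+n^2/N$.*

*Proof.* Suppose $P(h_1\setminus h_0)=1$. Random guessing shows that $e_n\le1/2$. Fix $\epsilon\in(e_n,1]$ and a learner with worst-case expected excess risk at most $\epsilon$. Put $\gamma=\sqrt\epsilon/4$. For a distribution $\kappa$ on $\mathcal X$, define
$$P^\kappa=(\tfrac12+\gamma)\,\kappa\otimes\delta_1+(\tfrac12-\gamma)\,P\otimes\delta_0.$$
Independently of $S$ and of each other, draw iid labels $Y_i\sim\mathrm{Bernoulli}(\frac12+\gamma)$ and an index sequence $I_1,\dots,I_n$. The $i$-th input is $X_{I_i}$ if $Y_i=1$, and a fresh draw from $P$ otherwise.

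*Without replacement.* If the indices are uniform and distinct, the data form a $k$-sample from $P^P$. Under this distribution $h_1$ is optimal, and the excess risk of $F$ is $2\gamma P(F=0)$. Therefore $\mathbb EP(F=0)\le\epsilon/(2\gamma)$.

*With replacement.* If the indices are iid uniform, it follows that $\mathbb EP(F=0)\le\epsilon/(2\gamma)+\tau$. Given $S$, the data are now iid from $P^\mu$. Measuring risk under $P^\mu$,
$$\mathbb ER(F)\ge(\tfrac12-\gamma)\,\mathbb EP(F=1)\ge\frac12-\gamma-\frac\epsilon{4\gamma}-\frac\tau2.$$
On the other hand, every $h\in\mathcal H$ has
$$R(h)=(\tfrac12+\gamma)(1-\mu(h))+(\tfrac12-\gamma)P(h)\le\tfrac12+\gamma-\tfrac12(\mu-P)(h).$$
Applying the learner's guarantee conditionally on $S$ and averaging, we obtain
$$\Delta^+\le2\epsilon+4\gamma+\frac\epsilon{2\gamma}+\tau\le5\sqrt\epsilon+\tau.$$

Exchanging the two labels, and the roles of $h_0$ and $h_1$, gives the same bound for $\Delta^-$. Both suprema are almost surely nonnegative, since $(\mu-P)(h_0)=0$. The expected absolute deviation is thus at most $\Delta^++\Delta^-$. Let $\epsilon\downarrow e_n$. ∎

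### 5.2 PROPER LEARNERS

**Proposition 9.** *Suppose a proper learner has worst-case expected excess risk at most $\epsilon$ on $k$-samples of size $n$. Then, for all integers $r\ge1$ and $N\ge n$,*
$$u_N\le4r\epsilon+2C\sqrt{d/r}+2n^2/N+N^{-1/2}.$$

*Proof.* Let $P$ be arbitrary. Let $S_1,\dots,S_r$ be independent copies of $S$, with empirical measures $\mu_1,\dots,\mu_r$.

In Experiment 0, the $n$ examples are generated independently given these copies. The label is a fair coin. A negative input is a fresh draw from $P$. A positive input is obtained by choosing a copy uniformly, then an index uniformly.

Experiment $j\in\{1,\dots,r\}$ differs in one respect. We draw uniform distinct indices $I_1,\dots,I_n$, and example $i$ uses index $I_i$ whenever it chooses a copy other than $S_j$. The joint law of the copies and the data is within $\tau$ of that in Experiment 0.

Given $S_j$, the data of Experiment $j$ form a $k$-sample from
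$$\tfrac12P\otimes\delta_0+\tfrac12\big(\tfrac1r\mu_j+(1-\tfrac1r)P\big)\otimes\delta_1.$$
Under this distribution, $R(h)=\frac12-\frac1{2r}(\mu_j-P)(h)$. The guarantee of the learner gives $\mathbb E_j(\mu_j-P)(F)\ge\Delta^+-2r\epsilon$. Moving to Experiment 0 costs at most $2\tau$. Averaging over $j$ and using $F\in\mathcal H$,
$$\Delta^+-2r\epsilon-2\tau\le\mathbb E\sup_{h\in\mathcal H}\frac1r\sum_{j=1}^r(\mu_j-P)(h)\le C\sqrt{d/r}.$$
For the last step, draw one point from each $\mu_j$. These points are unconditionally iid from $P$, so Jensen's inequality and Fact 1 apply.

Exchanging labels bounds $\Delta^-$ in the same way. Finally, for any fixed $g\in\mathcal H$,
$$\mathbb E\sup_h|(\mu-P)(h)|\le\Delta^++\Delta^-+\mathbb E|(\mu-P)(g)|,$$
and the last term is at most $N^{-1/2}$. ∎

### 5.3 THE CHARACTERISATION

**Theorem 10.** *Let $k\ge2$.*

1. *$\mathcal H$ is $k$-learnable if and only if $\lambda_n\to0$. Moreover, $e_n$ decays polynomially if and only if $\lambda_n$ does.*
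2. *$\mathcal H$ is properly $k$-learnable if and only if $u_n\to0$.*

*Proof.* Each of the four properties implies $d<\infty$. Part 1 combines Theorem 7 with Proposition 8 at $n=\lceil N^{1/3}\rceil$.

For necessity in Part 2, let $N\to\infty$, then $n\to\infty$, then $r\to\infty$ in Proposition 9. For sufficiency, apply Lemma 4 to the events $\{y=0\}$ and $\{y=1\}$. This yields $\mathbb E\sup_h|\widehat R(h)-R(h)|\le2u_n+2n^{-1/2}$, so empirical risk minimisation succeeds. ∎

**Example.** Take $k=2$. On the disjoint union of the planes $\mathbb F_q^2$, with $q$ prime, let $\mathcal H$ consist of the unions of at most $s$ affine lines of one plane. Its VC dimension is at least $2s$.

For independent uniform $v_0,v_1$ and $q\ge n$, the points $v_0+iv_1$ form a 2-sample that lies on one line. Hence $u_n=1$.

On a fixed $h_1\in\mathcal H$, however, each hypothesis is a union of some of the lines of $h_1$ and at most $s^2$ further points. Lemma 3 handles the lines. Summing variances gives $\mathbb E\max_x|(P_n-P)(\{x\})|\le n^{-1/2}$ for the points. Hence $\lambda_n\le(2^{s/2}+s^2)/\sqrt n$. The class is learnable from pairwise independent data at a polynomial rate, but only improperly.

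## 6 THE EXACT THRESHOLD

### 6.1 $d$-WISE INDEPENDENCE IS SUFFICIENT

The *faces* of a tuple $x\in V^{k+1}$ are the $k+1$ tuples obtained by deleting one coordinate. Given $\mathcal E\subseteq V^k$, call $x$ a *simplex* if all its faces belong to $\mathcal E$.

**Lemma 11** (Hypergraph removal; Nagle et al., 2006; Rödl and Skokan, 2006; Tao, 2006; Gowers, 2007). *For every $k\ge2$ and $\alpha>0$ there is $\gamma>0$ with the following property. Let $\nu$ be a distribution on a finite set $V$, and let $\mathcal E\subseteq V^k$. If the simplices have $\nu^{k+1}$-measure at most $\gamma$, then some $B\subseteq V^k$ with $\nu^k(B)\le\alpha$ contains a face of every simplex.*

For uniform $\nu$, this is the published lemma applied to $k+1$ disjoint copies of $V$. The weighted form follows from it. Tuples containing a null point may be put in $B$ at no cost. Replace each remaining point by clones, so that its share of all clones is within a factor 2 of its mass. This multiplies the simplex density by at most $2^{k+1}$. Take a removal set $B'$ of density at most $\alpha/(2^k(k+1))$ for the clones, and put a tuple in $B$ if at least a fraction $1/(k+1)$ of its lifts lie in $B'$. Markov's inequality gives $\nu^k(B)\le\alpha$. Every lift of a simplex has a face in $B'$, so the simplex has a face in $B$.

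The use of removal below goes back in spirit to Ruzsa and Szemerédi (1978).

**Lemma 12.** *For every $k\ge2$ and $\beta>0$ there is $\theta\in(0,1]$ with the following property. Let $P(a)>0$, and let $\mathcal A$ be a countable family of measurable subsets of $a$ that contains $a$ and has VC dimension at most $k$. Then every $k$-sample from $P$ satisfies*
$$\mathbb E\sup\{P_n(g):g\in\mathcal A,\ P(g)\le\theta P(a)\}\le\beta P(a)+\frac kn.$$

*Proof.* By monotone convergence we may take $\mathcal A$ finite. After merging points that $\mathcal A$ does not separate, $a$ is a finite set. Let $\nu=P(\cdot\mid a)$. Call $g\in\mathcal A$ *thin* if $\nu(g)\le\theta$. Call a tuple *covered* if it lies in a thin set, and fix one such set $g(x)$ for each covered tuple $x$, including the empty tuple. Let $\mathcal E$ be the set of covered $k$-tuples.

*There are few simplices.* Let $(x_0,\dots,x_k)$ be a simplex. Then $x_I$ is covered for every $I\subsetneq\{0,\dots,k\}$. Suppose that $x_i\notin g(x_I)$ for all such $I$ and all $i\notin I$. The points are then distinct, and the sets $g(x_I)$ together with $a$ shatter them. This is impossible, so $x_i\in g(x_I)$ for some $I$ and some $i\notin I$.

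Under $\nu^{k+1}$, each of these events has probability at most $\theta$, because $x_i$ is independent of $x_I$. The simplices therefore have measure at most $(k+1)2^{k+1}\theta$. For $\theta$ small enough, depending only on $k$ and $\beta$, Lemma 11 provides a set $B$ with $\nu^k(B)\le\beta^k/(k+1)$.

*Thin sets contain few examples.* Let $J$ count the ordered $k$-tuples of distinct indices whose sample points form a tuple of $B$. By $k$-wise independence,
$$\mathbb EJ\le\frac{(n\beta P(a))^k}{k+1}.$$
Suppose a thin set contains the sample points of $t>k$ indices. Every ordered $(k+1)$-tuple of distinct indices among these gives a simplex, and so has a face counted by $J$. Each such face arises from at most $(k+1)(t-k)$ tuples. Hence
$$(t-k)^k\le t(t-1)\cdots(t-k+1)\le(k+1)J.$$
Every thin set thus contains at most $k+((k+1)J)^{1/k}$ examples. Jensen's inequality concludes. ∎

**Theorem 13.** *Let $k\ge d\ge2$. Every class of VC dimension at most $d$ is $k$-learnable, at a rate depending only on $d$. In the realisable case, every consistent proper learner succeeds.*

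*Proof.* A $k$-sample is a $d$-sample, so we may assume $k=d$. By Theorem 7, it suffices to show that $\lambda_n\to0$ at a rate depending only on $d$.

Let $P(h_1\setminus h_0)=1$, and restrict the domain to $h_1\setminus h_0$. Fix $\beta\in(0,1)$, take $\theta$ from Lemma 12, and build the net with $\eta=\beta\theta$. For each cell $a$, consider the two families
$$\{a\cap h:h\in\mathcal H\}\qquad\text{and}\qquad\{a\setminus h:h\in\mathcal H\}.$$
Both have VC dimension at most $k$. Both contain $a$, through $h_1$ and $h_0$ respectively. For every $h$, one of them contains $a\cap(h\triangle\bar h)$.

For a given $h$, the cells with $P(h\triangle\bar h\mid a)>\theta$ have total probability at most $\eta/\theta=\beta$. Their empirical mass is therefore at most $\beta+\Gamma$. On the other cells, we bound the empirical mass of $h\triangle\bar h$ by the suprema of Lemma 12. Summing over all cells and both families,
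$$\mathbb E\sup_hP_n(h\triangle\bar h)\le3\beta+\mathbb E\Gamma+2kA/n.$$
Since $|P_n(h)-P(h)|\le P_n(h\triangle\bar h)+\Gamma+\eta$, we conclude that
$$\lambda_n\le4\beta+2\sqrt{2A/n}+2kA/n.\tag{3}$$
Here $A$ depends only on $d$ and $\beta$, and $\beta$ is arbitrary. ∎

### 6.2 $d$-WISE INDEPENDENCE IS NECESSARY

Let $\mathcal X$ be the disjoint union of the spaces $\mathbb F_q^{d+2}$ over primes $q$. Let $\mathcal S_d$ consist of the linear subspaces of dimension at most $d$ of these spaces.

This class has VC dimension exactly $d$. Any $d$ independent vectors are shattered. Conversely, a shattered set of size at least two lies in one member of $\mathcal S_d$, and none of its points is in the span of the others.

We use the classical polynomial construction of limited independence (Joffe, 1974). If $v_0,\dots,v_{k-1}$ are iid uniform in a finite vector space over $\mathbb F_q$ and $q\ge n$, then
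$$\sum_{j=0}^{k-1}i^jv_j,\qquad i=1,\dots,n,\tag{4}$$
is a $k$-sample from the uniform distribution, because Vandermonde matrices are invertible.

**Theorem 14.** *Let $d\ge2$.*

1. *The class $\mathcal S_d$ is $d$-learnable, but not properly $d$-learnable.*
2. *If $1\le k<d$, every learner for $\mathcal S_d$ has worst-case expected risk at least $1/2$ on realisable $k$-samples, at every sample size.*

*Proof.* For Part 1, learnability is Theorem 13. With $k=d$, the sample (4) in $\mathbb F_q^{d+2}$ lies in a member of $\mathcal S_d$ of probability at most $q^{-2}$. Letting $q\to\infty$ gives $u_n=1$, and Theorem 10 applies.

For Part 2, it suffices to treat $k=d-1$. Fix $q\ge n$. Draw a uniform linear map $L:\mathbb F_q^d\to\mathbb F_q^{d+2}$, and let the target be its range. The input distribution is the equal mixture of the uniform distributions on this range and on $\mathbb F_q^{d+2}$.

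Draw iid uniform $v_0,\dots,v_{d-1}\in\mathbb F_q^d$ and fair coins $B_0,\dots,B_n$. For $i\ge1$, the input $X_i$ is $L\big(\sum_{j\le d-2}i^jv_j\big)$ if $B_i=1$, and a fresh uniform vector otherwise. The test input $X_0$ is $Lv_{d-1}$ if $B_0=1$, and a fresh uniform vector otherwise. Given $L$, this is a $(d-1)$-sample together with an independent test point.

The vectors $v_j$ are linearly independent except with probability $\sum_{j<d}q^{j-d}\le1/(q-1)$ at most. Conditionally on their independence, and averaging over $L$, the vectors $Lv_0,\dots,Lv_{d-1}$ are iid uniform. The coin $B_0$ is then independent of $\big(X_0,(X_i,B_i)_{i\ge1}\big)$, so any prediction of $B_0$ from these data errs with probability $1/2$.

The true labels all equal the coins, except with probability at most $(n+1)q^{-2}$. Some $L$ therefore forces an expected risk of at least
$$\frac12-\frac1{q-1}-\frac{n+1}{q^2}.$$
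Let $q\to\infty$. ∎

**Corollary 15.** *For every $k\ge2$, the class $\mathcal S_k\cup\{\mathcal X\}$ is learnable from realisable $k$-samples, but is not $k$-learnable.*

*Proof.* Each space $\mathbb F_q^{k+2}$ lies in $\mathcal X\setminus h$ for some $h\in\mathcal S_k$ from another space. The sample (4) now gives $\lambda_n=1$, so Theorem 10 rules out agnostic learning.

In the realisable case, output $\mathcal X$ if all labels are 1, and a consistent member of $\mathcal S_k$ otherwise. Let $p=P(y=0)$. If $p>0$, the first branch has risk $p$ and, by Chebyshev's inequality, probability at most $1/(np)$. It therefore contributes at most $1/n$. The second branch occurs only for targets in $\mathcal S_k$, where Theorem 13 applies. ∎

The growth functions and packing numbers of $\mathcal S_k$ and $\mathcal S_k\cup\{\mathcal X\}$ differ by at most one. Their orders of magnitude therefore cannot decide learnability, and no argument based only on those orders could prove Theorem 13.

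## 7 CONCLUSION

Under $k$-wise independence, agnostic learnability is equivalent to uniform convergence on differences of hypotheses, and proper agnostic learnability is equivalent to uniform convergence everywhere. For VC dimension $d\ge2$, exactly $d$-wise independence is needed to guarantee learning. Proper agnostic learnability, agnostic learnability, realisable learnability and finite VC dimension coincide for iid data, but are four different properties for every $k\ge2$.

We have not determined the optimal rate at $k=d$. Our bound is polynomial for $d=2$ (Appendix A), while for $d\ge3$ it inherits the very large constants of the removal lemma. A class-by-class characterisation of the realisable case also remains open.

## A POLYNOMIAL RATE FOR PAIRWISE INDEPENDENCE

**Proposition 16.** *For $k=2$ and VC dimension at most 2, we have $e_n=O(n^{-c})$ for an absolute constant $c>0$.*

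*Proof.* We replace the removal step in the proof of Lemma 12 and keep its notation. Take $\theta=s^4$ with $s\in(0,1)$. Let $N(v)$ be the set of $x$ such that $(v,x)$ is covered. For $K\subseteq a$, let $\rho(K)=\nu^2(\mathcal E\cap K^2)$.

The bound on simplices reads $\mathbb E_{v\sim\nu}\,\rho(N(v))\le24s^4$. Call $v$ *typical* if $\rho(N(v))\le24s^3$. By Markov's inequality, the other points have mass at most $s$.

Start with $K=a$. While some typical $v$ has $\nu(N(v)\cap K)\ge s$, split $N(v)\cap K$ off from $K$. This produces at most $1/s$ parts with $\rho\le24s^3$, and a remainder with $\rho\le2s$.

A thin set with $t$ examples in a part $K'$ yields $t(t-1)$ ordered covered pairs there. The expected number of such pairs is at most $n^2P(a)^2\rho(K')$. The largest such $t$ therefore has expectation at most $1+nP(a)\sqrt{\rho(K')}$. Summing over the parts and the remainder, the left-hand side of Lemma 12 is at most
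$$7\sqrt s\,P(a)+\frac2{sn}.$$

With $s=\beta^2/49$, the proof of (3) now gives
$$\lambda_n\le4\beta+2\sqrt{2A/n}+\frac{196A}{\beta^2n},$$
where $A$ is bounded by a fixed polynomial in $1/\beta$. Choose $\beta$ to be a sufficiently small power of $1/n$ and apply Theorem 7. ∎
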